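\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convexity or Kernelization:\\ When a Coreset Can Return the Exact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two mechanisms are known to give a small weighted subset on which training returns exactly the model of the full data. For a convex loss, one preserves the gradient at the optimum. For a polynomial loss, one kernelizes the data and takes an accurate coreset. We prove that for ridge-regularized linear models with a real-analytic loss there is no third mechanism. In dimension $d$, the worst-case number of points needed is exactly $d$ if the loss is convex, and $(1+o(1))d^p/p!$ if it is a nonconvex polynomial of degree $p$. For every other loss it is unbounded, already when $d=4$. Thus for a nonconvex loss, preserving only the trained model costs as much, to leading order, as preserving the loss of every model. For latent variable models, we show that preserving the maximum likelihood estimate of a mixture of two Gaussians in $\R^3$ can require $\Omega(n)$ of the $n$ points, and that preserving the whitening subspace of the spectral method can require $(d-k)^2/2$ points. Finally, for linear models with any analytic loss, a sample from any compactly supported density has a subset of size independent of $n$ that returns the exact model.
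\end{abstract}

\noindent\textbf{Keywords:} Accurate Coreset $\cdot$ Data Selection $\cdot$ Nonconvex Regression $\cdot$ Latent Variable Models

\section{Introduction}\label{sec:intro}

Accurate coresets are valued because a model trained on them is the model of the full data. Let $z_1,\dots,z_n$ be a dataset, $f$ a loss and $h$ a regularizer. For weights $w\in\R^n_{\ge0}$ and a query $q$, put
\[
L_w(q)=\sum_{i=1}^n w_i f(z_i,q)+h(q),
\]
and let $L$ be the loss with the original weights. An accurate coreset is a sparse $w$ with $L_w=L$. Ranjan and Shit \cite{RS} construct accurate coresets for any model that has a $\mathrm{Kernelization}$, that is, a way of writing the loss as an inner product of finite-dimensional images of the point and the query. They identify the search for a $\mathrm{Kernelization}$ as the main obstacle to treating further models.

Equality at every query is far more than training seems to need. One may therefore hope to avoid the obstacle by asking only for the outcome.

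\begin{definition}[Lossless coreset]
A \emph{lossless coreset} is a weight vector $w\ge0$ such that $L_w$ and $L$ have the same global minimizers. Its \emph{size} is the number of nonzero weights.
\end{definition}

For convex losses the hope is justified. Regularized logistic regression, for example, has no $\mathrm{Kernelization}$ but has lossless coresets of $d$ points. Latent variable models, robust regression and sigmoid classifiers are not convex, and they are the subject of this paper. Our contributions are the following.

\begin{itemize}
\item We classify all real-analytic losses for ridge-regularized regression (Theorem~\ref{thm:main}). Lossless coresets of size independent of $n$ exist in every dimension \emph{if and only if the loss is convex or a polynomial}. For a nonconvex polynomial, the size given by $\mathrm{Kernelization}$ is optimal, including its leading constant. The same classification holds for margin losses (Corollary~\ref{cor:margin}).
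\item We show that the unbounded case is a worst-case phenomenon (Theorem~\ref{thm:random}). For every analytic loss, samples from a compactly supported density have lossless coresets of bounded size. If the loss is not a polynomial, an accurate coreset of the same sample must keep all $n$ points.
\item For maximum likelihood in a mixture of two Gaussians, we give bounded datasets in $\R^3$ whose lossless coresets must keep a constant fraction of the points (Theorem~\ref{thm:gmm}). The model has seven parameters.
\item For the spectral method with $k$ latent variables, we show that a coreset from which the whitening subspace is to be recomputed can need $\binom{d-k+1}{2}$ points (Theorem~\ref{thm:white}).
\end{itemize}

All the lower bounds come from one averaging principle (Lemma~\ref{lem:avg}). They hold on datasets with a unique optimum, for arbitrary nonnegative weights, and against a selector that knows the optimum and has unlimited time.

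\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
Datasets are finite multisets. We write $|\cdot|$ for the Euclidean norm, and \emph{analytic} means real-analytic. The unit sphere of $\R^s$, $s\ge2$, is $\Sp^{s-1}$, and $\omega$ is its uniform probability measure. The space $\mathcal H_p$ of spherical harmonics of degree $p\ge2$ has dimension
\[
h_p(s)=\binom{s+p-1}{p}-\binom{s+p-3}{p-2}.
\]
Measures are nonnegative. For a measure $\nu$ on data points, $L_\nu(q)=\int f(z,q)\,d\nu(z)+h(q)$.

We use two standard facts about continuous functions on $\R^d$.
\begin{itemize}
\item[(F1)] If $F_n\to F$ locally uniformly, every limit point of minimizers of $F_n$ minimizes $F$. If each $F_n$ is a nonnegative function plus a quadratic, and the quadratics converge to a strictly convex one, the minimizers stay bounded.
\item[(F2)] If $F$ grows superlinearly, then $F+\ip{\xi}{\cdot}$ has a unique minimizer for almost every $\xi$. Indeed, the minimum is a concave function of $\xi$, and each minimizer is a supergradient of it. If $F$ is smooth, Sard's theorem shows that the minimizer also has a positive definite Hessian for almost every $\xi$.
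\end{itemize}

\subsection{Related Work}
Earlier results can be grouped by what the subset preserves.
\begin{itemize}
\item \emph{Every loss value, approximately.} Such coresets exist for Gaussian mixtures \cite{LFKF}, tensor contraction \cite{CCDS} and regularized classification \cite{AMOP}. Lower bounds in this setting use the freedom to choose the query, and they hold even for the convex logistic loss \cite{MSSW}. They do not imply lower bounds for lossless coresets.
\item \emph{Every loss value, exactly.} Accurate coresets are obtained by applying Carath\'eodory's theorem to moments. See \cite{MJF,JMF} for least squares and related problems, and \cite{RS} for $\ell_p$-regularized $\ell_p$ regression with even $p$ and for latent variable models. These works give upper bounds.
\item \emph{The trained model.} Hanneke, Moran, Shlimovich and Yehudayoff \cite{HMSY} study weighted data selection, and show that $O(d)$ points recover the optimum for least squares and for strictly convex losses. Zhang \cite{Zhang} finds the exact threshold for vector-valued least squares. This is the work closest to ours, and the convex case of Theorem~\ref{thm:main} is the argument of \cite{HMSY}. Machine teaching \cite{LZ} asks a similar question but allows synthetic points. We know of no earlier lower bounds or classification for lossless coresets of nonconvex losses.
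\end{itemize}
Our proofs also borrow two classical ideas. One is to bound the size of a design using a nonnegative polynomial \cite{DGS}. The other is to obtain monomials by differentiating a ridge function \cite{LLPS}.

\section{Lossless Coreset}\label{sec:lossless}

The upper bounds use the conic form of Carath\'eodory's theorem \cite{Car}.

\begin{theorem}\label{thm:cara}
A nonnegative combination of vectors in a space of dimension $D$ is a nonnegative combination of at most $D$ of them.
\end{theorem}

\subsection{Unified Framework for Lower Bounds}

Our hard datasets are almost symmetric. The optimum $q^*$ is symmetric too, but it barely beats an asymmetric competitor $q'$. Every rotation of $q'$ is then also a competitor. Reweighting the data cannot change the \emph{average} loss of these rotations. So if it makes one of them worse, it makes another better, and that one overtakes $q^*$.

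\begin{lemma}[Averaging]\label{lem:avg}
Let a compact group $\Gamma$ act continuously on points and queries. Let $f$ be continuous, with $f(gz,gq)=f(z,q)$ and $h(gq)=h(q)$ for $g\in\Gamma$. Let $\mu$ be a finite invariant measure on one orbit of points, and let $\nu$ be a measure of the same mass on that orbit. Suppose that $f(\cdot,q^*)$ is constant on the orbit, that $q^*$ minimizes $L_\nu$, and that $L_\mu(q')\le L_\mu(q^*)+\eta$. Then
\[
\int_\Gamma\bigl|L_\nu(gq')-L_\mu(q')\bigr|\,dg\le2\eta,
\]
where $dg$ is the Haar probability measure.
\end{lemma}

\begin{proof}
Averaging $\nu$ over $\Gamma$ gives $\mu$, so $\Delta(g)=L_\nu(gq')-L_\mu(q')$ has mean zero. Also $L_\nu(gq')\ge L_\nu(q^*)=L_\mu(q^*)$, so $\Delta\ge-\eta$. The integral of $|\Delta|$ is twice that of its negative part.
\end{proof}

With $\eta=0$, a coreset that preserves one model must preserve the loss exactly on a whole family of queries. For polynomial losses we combine this with a point set on which such exactness is expensive.

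\begin{lemma}\label{lem:design}
For $s,p\ge2$ there is a finite set $X\subset\Sp^{s-1}$ with two properties. Some probability measure on $X$ agrees with $\omega$ on all polynomials of degree at most $p$. No nonzero measure on at most $h_p(s)$ points of $X$ integrates every element of $\mathcal H_p$ to zero.
\end{lemma}

\begin{proof}
Draw an infinite sequence of points independently from $\omega$. Given fewer than $h_p(s)$ of them, some nonzero element of $\mathcal H_p$ vanishes at all of these, and almost surely it does not vanish at another sampled point. Hence, almost surely, the evaluation functionals on $\mathcal H_p$ of any $h_p(s)$ of the points are linearly independent. This gives the second property.

Let $M(u)$ list the monomials in $u$ of degree at most $p$. Since $\omega$ has full support, $\int M\,d\omega$ lies in the relative interior of $\mathrm{conv}\,M(\Sp^{s-1})$. The sequence is almost surely dense, so $\int M\,d\omega$ is a convex combination of the images of finitely many of its points. Let $X$ consist of those points.
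\end{proof}

\subsection{Regularized Regression}

Let $\phi:\R\to\R$ be nonconstant, analytic and bounded below. After adding a constant, we assume $\phi\ge0$. For $\lambda>0$ and data $(x_i,y_i)\in\R^d\times\R$, consider
\begin{equation}\label{eq:reg}
L_w(\theta)=\sum_{i=1}^n w_i\,\phi(\ip{x_i}{\theta}-y_i)+\lambda|\theta|^2,\qquad\theta\in\R^d.
\end{equation}
Let $N_\phi(d)$ be the supremum of the size of a smallest lossless coreset, over all datasets with unit weights whose loss has a unique minimizer. Rescaling the $x_i$ shows that it does not depend on $\lambda$.

\begin{theorem}\label{thm:main}
Let $\phi$ be nonconstant, analytic and bounded below.
\begin{enumerate}
\item[(i)] If $\phi$ is convex, then $N_\phi(d)=d$.
\item[(ii)] If $\phi$ is a nonconvex polynomial of degree $p$, then $h_p(d-2)<N_\phi(d)<\binom{d+p}{p}$ for $d\ge4$. In particular, $N_\phi(d)=d^p/p!+O_p(d^{p-1})$.
\item[(iii)] If $\phi$ is neither convex nor a polynomial, then $N_\phi(d)=\infty$ for every $d\ge4$.
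\end{enumerate}
\end{theorem}

Case (iii) contains the Cauchy loss $\log(1+t^2)$, the Welsch loss $1-e^{-t^2}$ and the Geman--McClure loss $t^2/(1+t^2)$. A smallest lossless coreset can itself be viewed as a weighted dataset. So in this case there are arbitrarily large weighted datasets with $d=4$ from which no point can be removed, however the others are reweighted.

\subsubsection{Warm up: Convex and Polynomial Losses}

Let $\phi$ be convex and let $\theta^*$ minimize $L$. Theorem~\ref{thm:cara}, applied to the gradients of the $n$ terms at $\theta^*$, gives $w$ of size at most $d$ with $\nabla L_w(\theta^*)=0$. Since $L_w$ is strictly convex, $w$ is lossless. For the lower bound, take the points $(e_1,y),\dots,(e_d,y)$ with $\phi'(-y)\ne0$. Every coordinate of the optimum is nonzero, and dropping the $i$th point makes the $i$th coordinate zero. This proves (i).

If $\phi$ is a polynomial of degree $p$, each term is a polynomial in $\theta$ of degree at most $p$. Modulo constants, these form a space of dimension $\binom{d+p}{p}-1$. Theorem~\ref{thm:cara} gives the upper bound in (ii). This is the $\mathrm{Kernelization}$ argument of \cite{RS}.

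\subsubsection{Nonconvex Losses}

We first note that the regularizer can be chosen freely. Consider
\begin{equation}\label{eq:free}
\sum_i c_i\,\phi(\ell_i(q))+R(q),
\end{equation}
where the $c_i$ are positive rationals, the $\ell_i$ are affine and $R$ is a strictly convex quadratic. Multiply by a common denominator $K$ of the $c_i$. An invertible affine change of variables turns $KR$ into $\lambda|\theta|^2$ plus a constant. So \eqref{eq:free} is the loss of a dataset, and a weighted subset of that dataset changes the $c_i$ while leaving $R$ fixed.

We use queries $q=(t,a,v)\in\R\times\R\times\R^s$. One data point has loss $\phi(t)$ and acts as a switch with two positions. The others are indexed by $u\in\Sp^{s-1}$ and have loss $\phi(a+\ip{u}{v})$. The regularizer couples $a$ to the switch. In one position the best $v$ is zero. In the other, $a$ lies where $\phi$ is concave, and the best $v$ is nonzero. We tune the two positions to tie.

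Fix $a_1$ and $\kappa$ with
\begin{equation}\label{eq:kappa}
\phi''(a_1)<0,\qquad 0<\kappa<-\frac{\phi''(a_1)}{2s},
\end{equation}
and define, for $r\ge0$,
\[
g_a(r)=\int\phi(a+ru_1)\,d\omega(u)+\kappa r^2.
\]
We have $g_a'(0)=0$ and $g_a''(0)=\phi''(a)/s+2\kappa$, so all minimizers of $g_{a_1}$ are positive. Fix any open set $O\subset\R\times(0,\infty)$ that contains $(a_1,r)$ for every such minimizer $r$.

\begin{lemma}[Tie]\label{lem:tie}
There are a rational $\epsilon>0$, an affine function $\chi(t)$, and a strictly convex quadratic $R(t,a,v)$ depending on $v$ only through $|v|$, such that
\[
F(t,a,v)=\phi(t)+\epsilon\int\phi(a+\ip{u}{v})\,d\omega(u)+R(t,a,v)
\]
has the following properties.
\begin{enumerate}
\item[(a)] Some minimizer of $F$ has $(a,|v|)\in O$.
\item[(b)] As $\sigma\downarrow0$, every limit point of minimizers of $F+\sigma\chi$ has $v=0$, $\phi'(t)\ne0$ and $\phi'(a)\ne0$.
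\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A stable offset.} Pick $b$ with $\phi'(b)\ne0$, and let $a_0$ minimize $\phi(a)+\kappa(a-b)^2$. Then $\phi'(a_0)=2\kappa(b-a_0)$. This is nonzero, since otherwise $a_0=b$ and $\phi'(b)=0$. Minimality also gives
\[
\phi(a_0+y)\ge\phi(a_0)+\phi'(a_0)y-\kappa y^2\qquad\text{for all }y.
\]
Hence $g_{a_0}(r)-g_{a_0}(0)\ge\kappa(1-1/s)r^2$. The ratio $(g_a(r)-g_a(0))/r^2$ is jointly continuous, including at $r=0$, and is at least $\kappa-\phi(a)/r^2$. So for all $a$ near $a_0$, the unique minimizer of $g_a$ is $0$.

\emph{The switch.} Take $0<\gamma<-\phi''(a_1)/2$. The function $\phi(t)+\gamma t^2$ is nonconvex and superlinear, so some line supports it from below at two or more points. Subtracting the line gives a function $\Phi\ge0$ whose zero set $Z$ has at least two points. The set $Z$ is finite because $\Phi$ is analytic and coercive. On $Z$, the derivative $\phi'$ agrees with an affine function of slope $-2\gamma$, so it vanishes at most once there. Name the two extreme points of $Z$ as $t_0,t_1$ so that $\phi'(t_0)\ne0$. Put $\chi(t)=(t-t_0)/(t_1-t_0)$, which lies in $[0,1]$ on $Z$.

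Choose $0<\delta<|t_1-t_0|/2$ so small that:
\begin{itemize}
\item $\phi'$ has no zero within distance $\delta$ of $t_0$ or of $a_0$;
\item if $|a-a_0|\le\delta$, the unique minimizer of $g_a$ is $0$;
\item if $|a-a_1|\le\delta$, every minimizer $r$ of $g_a$ has $(a,r)\in O$.
\end{itemize}
The last condition is possible by (F1). For $j=0,1$, let $U_j$ be the set of queries with $|t-t_j|<\delta$ and $|a-a_j|<\delta$. These sets have disjoint closures, with $\chi<1/2$ on $U_0$ and $\chi>1/2$ on $U_1$.

\emph{The coupling.} Let $B=1+\max\{\phi(a_0),\phi(a_1)\}$. For $\tau\in[-B,B]$, define
\[
H_\tau=g_a(|v|)+M\bigl(a-a_0-(a_1-a_0)\chi\bigr)^2+M\chi(1-\chi)+\tau\chi,
\qquad F_\tau=\Phi(t)+\epsilon H_\tau .
\]
First minimize $H_\tau$ subject to $t\in Z$. Since $H_\tau(t_0,a_0,0)<B$, the two terms with coefficient $M$ sum to at most $2B$ at a minimizer. Fix $M$ so large that this forces $\chi=j\in\{0,1\}$ and $|a-a_j|<\delta$. Then every constrained minimizer lies in $U_0\cup U_1$. For $\tau=B$ it lies in $U_0$, because $H_B\ge B$ when $t=t_1$. For $\tau=-B$ it lies in $U_1$, because $H_{-B}(t_1,a_1,0)<0$ while $H_{-B}\ge0$ when $t=t_0$.

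Now let $\epsilon\to0$ and let $q$ minimize $F_\tau$. Then
\[
\Phi(t)+\epsilon H_\tau(q)\le\epsilon\min_{t\in Z,\,a,\,v}H_\tau\le\epsilon B .
\]
We have $H_\tau\ge-C(1+t^2)$ uniformly in $\tau$, and $\Phi$ grows at least quadratically. So $t$ stays bounded and $\Phi(t)\to0$. Moreover, $H_\tau(q)$ is at most the constrained minimum, so $a$ and $v$ stay bounded. Along any convergent sequence of pairs $(\tau,q)$, the limit of $q$ is therefore a constrained minimizer for the limit of $\tau$. Hence, for small $\epsilon$, all minimizers of all $F_\tau$ lie in $U_0\cup U_1$, those of $F_B$ lie in $U_0$, and those of $F_{-B}$ lie in $U_1$.

Fix such a rational $\epsilon$, with also $\epsilon M<\gamma(t_1-t_0)^2$. The last condition makes the quadratic part of $F_\tau$ strictly convex, so $F_\tau$ has the required form.

\emph{The tie.} For each $j$, the set of $\tau$ for which $F_\tau$ has a minimizer in $U_j$ is closed and nonempty. The two sets cover $[-B,B]$, so they share a point $\tau^*<B$. Let $F=F_{\tau^*}$. At any minimizer, $|v|$ minimizes $g_a$, so a minimizer in $U_1$ gives (a).

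Let $q_0\in U_0$ minimize $F$, and let $q$ minimize $F+\sigma\chi$ with $0<\sigma\le B-\tau^*$. Adding the two optimality inequalities gives $\chi(q)\le\chi(q_0)<1/2$, so $q\in U_0$. A limit point of such $q$ minimizes $F$ and lies in the closure of $U_0$, hence in $U_0$. This gives (b).
\end{proof}

The nonzero derivatives in (b) prevent a coreset from breaking the tie by shifting weight between the switch and the sphere. We use this next.

\begin{lemma}\label{lem:reduce}
Let $X\subset\Sp^{s-1}$ be closed. Suppose that some probability measure $\mu$ on $X$ agrees with $\omega$ on all functions $u\mapsto\phi(a+\ip{u}{v})$. If $N_\phi(s+2)\le m$, there are $(a,r)\in O$ and a nonzero measure $\nu$ on at most $m$ points of $X$ such that
\begin{equation}\label{eq:flat}
e\longmapsto\int\phi(a+r\ip{u}{e})\,d\nu(u)\quad\text{is constant on }\Sp^{s-1}.
\end{equation}
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lem:tie}, and let $\sigma_j\downarrow0$. By (F1) and (F2), we can choose finitely supported probability measures $\mu_j\to\mu$ on $X$ with rational weights, and vectors $\xi_j\to0$, so that
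\[
F_j(q)=\phi(t)+\epsilon\int\phi(a+\ip{u}{v})\,d\mu_j(u)+R_j(q),\qquad R_j=R+\sigma_j\chi+\ip{\xi_j}{\cdot},
\]
has a unique minimizer $q_j=(t^{(j)},a^{(j)},v^{(j)})$, with positive definite Hessian, within $1/j$ of a minimizer of $F+\sigma_j\chi$. Along a subsequence, $q_j$ tends to a minimizer $q^*=(t^*,a^*,0)$ of $F$ with $\phi'(t^*)\ne0$ and $\phi'(a^*)\ne0$.

Each $F_j$ has the form \eqref{eq:free}. So there are $\alpha_j\ge0$ and measures $\nu_j$ on at most $m$ points of $X$ such that $q_j$ minimizes
\[
\alpha_j\phi(t)+\int\phi(a+\ip{u}{v})\,d\nu_j(u)+R_j(q).
\]
Stationarity in $t$ and $a$, for this function and for $F$, gives
\begin{align*}
\alpha_j\phi'(t^{(j)})&=-\partial_tR_j(q_j)\ \longrightarrow\ -\partial_tR(q^*)=\phi'(t^*),\\
\int\phi'(a^{(j)}+\ip{u}{v^{(j)}})\,d\nu_j(u)&=-\partial_aR_j(q_j)\ \longrightarrow\ -\partial_aR(q^*)=\epsilon\,\phi'(a^*).
\end{align*}
The last integrand tends uniformly to $\phi'(a^*)\ne0$. Hence $\alpha_j\to1$ and $\nu_j(X)\to\epsilon$.

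Along a further subsequence, $\nu_j$ tends to a measure $\nu$ of mass $\epsilon$ on at most $m$ points of $X$. Take $f(u,q)=\phi(a+\ip{u}{v})$ and $h(q)=\phi(t)+R(q)$. By (F1), $q^*$ minimizes $L_\nu$. Apply Lemma~\ref{lem:avg} to the orthogonal group acting on $u$ and $v$, with the invariant measure $\epsilon\omega$, with $q'$ from Lemma~\ref{lem:tie}(a), and with $\eta=0$. This gives \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove the lower bounds in (ii) and (iii).

(ii) Let $s=d-2$ and $O=\R\times(0,\infty)$, and take $X$ from Lemma~\ref{lem:design}. Suppose that $N_\phi(d)\le h_p(s)$, and take $\nu$, $a$ and $r$ from Lemma~\ref{lem:reduce}. By the Funk--Hecke formula \cite{DX}, for every $Y\in\mathcal H_p$,
\[
\int\ip{u}{e}^jY(e)\,d\omega(e)=0\quad(0\le j<p),\qquad
\int\ip{u}{e}^pY(e)\,d\omega(e)=c_{s,p}Y(u),
\]
where $c_{s,p}>0$. Integrate \eqref{eq:flat} against $Y$. Since $r>0$ and $\phi$ has degree $p$, we get $\int Y\,d\nu=0$ for all $Y\in\mathcal H_p$. This contradicts Lemma~\ref{lem:design}.

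(iii) Padding with zero features shows that $N_\phi$ is nondecreasing, so take $d=4$ and $s=2$. Fix any $m$. For $l\ge1$, let
\[
c_l(a,r)=\frac1{2\pi}\int_0^{2\pi}\phi(a+r\cos\vartheta)\cos l\vartheta\,d\vartheta
=\frac{\phi^{(l)}(a)}{2^l\,l!}\,r^l+O(r^{l+1}).
\]
No derivative of $\phi$ vanishes identically, so each has isolated zeros. Choose $a_1$ with $\phi''(a_1)<0$ and $\phi^{(l)}(a_1)\ne0$ for $1\le l\le m$. The analytic function $r\mapsto\prod_{l=1}^mc_l(a_1,r)$ is then not identically zero, so it has countably many zeros. A given $r>0$ is a stationary point of $g_{a_1}$ for at most one value of $\kappa$. We can therefore choose $\kappa$ in \eqref{eq:kappa} so that none of these zeros minimizes $g_{a_1}$. This allows the choice
\[
O=\{(a,r): r>0,\ c_l(a,r)\ne0\text{ for }1\le l\le m\}.
\]
Suppose that $N_\phi(4)\le m$. Lemma~\ref{lem:reduce} with $X=\Sp^1$ gives a nonzero measure $\nu$ on angles $\vartheta_1,\dots,\vartheta_m$ that satisfies \eqref{eq:flat}. Taking Fourier coefficients gives $\int e^{il\vartheta}d\nu=0$ for $1\le|l|\le m$. So the $\nu$-integral of a trigonometric polynomial of degree at most $m$ is its mean times the mass of $\nu$. But $\prod_{j=1}^m(1-\cos(\vartheta-\vartheta_j))$ has positive mean and $\nu$-integral zero. Hence $N_\phi(4)>m$ for every $m$.
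\end{proof}

\subsubsection{Margin Losses}

In classification the label is absorbed into $x_i$, and there is no offset $y_i$. One more coordinate simulates the offsets.

\begin{corollary}\label{cor:margin}
Suppose also that $\phi'(0)\ne0$, and allow only datasets with all $y_i=0$. Then Theorem~\ref{thm:main} still holds, with $d\ge5$ in (ii) and (iii) and with $h_p(d-3)$ as the lower bound in (ii).
\end{corollary}

\begin{proof}
Part (i) and the upper bound in (ii) are unchanged. For large $\gamma$, the function $\phi(b)+\gamma b^2$ has a unique minimizer $b^*$, its second derivative there is positive, and $b^*\ne0$. Write the function $F_j$ from the proof of Lemma~\ref{lem:reduce} in the form \eqref{eq:reg}. For a positive integer $K$, consider
\[
K\phi(b)+K\gamma b^2+\sum_i\phi\bigl(\ip{x_i}{\theta}-y_ib/b^*\bigr)+\lambda|\theta|^2 .
\]
After rescaling $b$, this is a loss without offsets in one more dimension. As $K\to\infty$, its minimizers tend to $(b^*,\theta^*)$, where $\theta^*$ corresponds to $q_j$. For large $K$ its Hessian is positive definite on a fixed ball around that point, so it has a unique minimizer $(b_K,\theta_K)$.

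Restrict a lossless coreset of this dataset to the slice $b=b_K$. It makes $\theta_K$ a minimizer for the original points with offsets $y_ib_K/b^*$. Choose $K=K_j$ so large that the changes in the offsets and in $q_j$ are below $1/j$. These changes vanish in the limit, so the rest of the proof of Lemma~\ref{lem:reduce} applies.
\end{proof}

This covers the sigmoid loss $1/(1+e^t)$. It also covers its square, which is the squared error of a single sigmoid neuron on binary labels.

\subsubsection{Coreset for Random Data}

The hard datasets above consist of one point and a subset of a sphere. When the data are spread out, reweighting can separate the optimum from all its competitors, however closely they were tied. Here the original weights are $1/n$, and we write $f_z(\theta)=\phi(\ip{x}{\theta}-y)$ for $z=(x,y)$.

\begin{algorithm}[htb]
\caption{Lossless Coreset for Random Data}\label{alg:random}
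\KwData{$z_1,\dots,z_n$ and a minimizer $\theta^*$ of $L$}
\KwResult{Weights $w$}
Choose $\beta\in\R^d$ so that $\psi=\psi_0+\sum_{j=1}^d\beta_j\psi_j$ satisfies $\sum_i\psi(z_i)\nabla f_{z_i}(\theta^*)=0$\;
Set $\tilde w_i=(1+\tau\psi(z_i))/n$\;
In each of $J$ cells, reduce $\tilde w$ to $d+1$ points with the same mass and the same gradient at $\theta^*$\;
\end{algorithm}

\paragraph{Algorithm Description:} The functions $\psi_0,\dots,\psi_d$, the number $\tau>0$ and the partition of the data space into cells are fixed in the proof below. They do not depend on $n$. The first two steps add to the loss a strongly convex function minimized at $\theta^*$. The last step is Theorem~\ref{thm:cara}.

\begin{theorem}\label{thm:random}
Fix $\phi$, $\lambda$ and a distribution $\mu$ on $\R^{d+1}$ that has a density and compact support. There is $N<\infty$ such that, for independent samples $z_1,z_2,\dots$ from $\mu$, the following holds almost surely for all large $n$. Every minimizer of $L$ is the unique minimizer of $L_w$ for some $w$ of size at most $N$. If $\phi$ is not a polynomial, then almost surely every accurate coreset has size $n$.
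\end{theorem}

\begin{proof}
Let $S$ be the support of $\mu$. If $\sum_iw_i\le2$, comparison with $\theta=0$ shows that all minimizers of $L_w$ lie in the interior of a fixed closed ball $Q$.

Let $\Lambda$ be a continuous linear functional on $C^2(Q)$. It is a sum of integrals of derivatives against finite signed measures on $Q$, so $z\mapsto\Lambda f_z$ is analytic. Suppose $\Lambda$ annihilates the subspace $W=\{\int\psi(z)f_z\,d\mu(z):\psi\in C(S)\}$. Then $\Lambda f_z$ vanishes on $S$, which has positive volume, so it vanishes identically. Differentiating $l$ times in $x_j$ at $x=0$ gives $\phi^{(l)}(-y)\,\Lambda(\theta_j^l)=0$ for all $y$. Since $\phi$ is not affine, $\Lambda$ annihilates $\theta_1,\dots,\theta_d$ and $|\theta|^2$. By the Hahn--Banach theorem, these functions lie in the closure of $W$.

So for any $\eta>0$, the law of large numbers in $C^2(Q)$ gives $\psi_0,\dots,\psi_d\in C(S)$ with the following property. Almost surely, for large $n$, the functions $P_j=\frac1n\sum_i\psi_j(z_i)f_{z_i}$, $0\le j\le d$, are within $\eta$ in $C^2(Q)$ of $|\theta|^2,\theta_1,\dots,\theta_d$ respectively.

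Take $\eta$ small in terms of $d$ and $Q$. The matrix with columns $\nabla P_1(\theta^*),\dots,\nabla P_d(\theta^*)$ is within $1/2$ of the identity. So the first step of Algorithm~\ref{alg:random} has a solution $\beta$ bounded in terms of $Q$. The function $P=P_0+\sum_j\beta_jP_j$ then has $\nabla P(\theta^*)=0$ and $\nabla^2P\succeq I$ on $Q$. Fix $\tau>0$ with $\tau|\psi|\le1$ for all such $\beta$. Then $0\le\tilde w_i\le2/n$ and $L_{\tilde w}=L+\tau P$, so
\[
L_{\tilde w}(\theta)-L_{\tilde w}(\theta^*)\ge\tfrac\tau2|\theta-\theta^*|^2\qquad\text{on }Q.
\]
Partition $S$ into finitely many cells, say $J$, such that $\|\nabla^2f_z-\nabla^2f_{z'}\|\le\tau/4$ on $Q$ whenever $z,z'$ share a cell. After the last step, $L_w-L_{\tilde w}$ has zero gradient at $\theta^*$ and Hessian of norm at most $\tau/2$ on $Q$. Hence $L_w(\theta)-L_w(\theta^*)\ge\frac\tau4|\theta-\theta^*|^2$ on $Q$. This proves the first claim with $N=J(d+1)$.

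If $\phi$ is not a polynomial, the same differentiation shows that the closed span of all $f_z$ contains every $\theta_1^l$, so it has infinite dimension. Given $z_1,\dots,z_i$, some $\Lambda$ therefore annihilates $f_{z_1},\dots,f_{z_i}$ but not every $f_z$. By analyticity, $\Lambda f_{z_{i+1}}\ne0$ almost surely. So the $f_{z_i}$ are linearly independent, and $L_w=L$ forces $w_i=1/n$ for all $i$.
\end{proof}

\subsection{Generative Models}

A latent variable model can be fitted by maximum likelihood or by the spectral method of moments \cite{AGHKT}. Neither uses a regularizer, so we take coresets to be nonzero and normalize their weights to sum to $1$.

\subsubsection{Maximum Likelihood for Gaussian Mixtures}

Let $\mathcal N$ be the standard Gaussian density on $\R^3$. For $q=(\beta,m_1,m_2)\in[0,1]\times\R^3\times\R^3$, let
\[
p_q(x)=\beta\,\mathcal N(x-m_1)+(1-\beta)\,\mathcal N(x-m_2),\qquad f(x,q)=-\log p_q(x).
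\]
A minimizer of the loss is a maximum likelihood estimate (MLE). Uniqueness is meant up to swapping the components.

\begin{theorem}\label{thm:gmm}
There are absolute constants $c_0,C_0>0$ such that, for every large $n$, some set of $2n$ distinct points of norm at most $C_0$ in $\R^3$ has a unique MLE, and every weighted subset for which it is an MLE has at least $c_0n$ points.
\end{theorem}

The dataset is a prism over a regular polygon,
\[
X_n(R,c)=\Bigl\{R\bigl(\cos\tfrac{2\pi j}{n},\ \sin\tfrac{2\pi j}{n},\ \pm c\bigr):0\le j<n\Bigr\},\qquad\tfrac12\le c\le1 .
\]
Let $L_n$ be its average loss, and $L_\infty$ the average loss over the two full circles. We call the first two coordinates \emph{horizontal}. A tall prism is best split into its top and bottom, and a flat one is not. The next lemma, proved in the appendix, picks a height at which the two kinds of solution almost tie.

\begin{lemma}\label{lem:prism}
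There are $R,\delta,\beta_0>0$ such that for every large $n$ some $c\in[\frac12,1]$ has the following properties.
\begin{enumerate}
\item[(a)] $X_n(R,c)$ has a unique MLE $q^*$. It has $\beta=\frac12$ and $m_1=-m_2\in\R e_3$.
\item[(b)] Some $q'$ has $L_n(q')\le L_n(q^*)+e^{-n}$, mixing weight in $[\beta_0,1-\beta_0]$, and means of norm at most $2R$ whose horizontal distance is at least $\delta R$.
\end{enumerate}
\end{lemma}

Here is the idea of the remaining step. By Lemma~\ref{lem:avg}, the coreset's loss is constant up to $e^{-\Omega(n)}$ along the rotations of $q'$. But a mixture density has complex zeros, so this loss has logarithmic singularities at complex angles. A sum of few terms cannot hide such singularities that well.

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
Constants below are independent of $n$ and of the coreset. Take $q^*$ and $q'$ from Lemma~\ref{lem:prism}. Suppose $q^*$ is an MLE for $m\ge1$ of the points, with angles $\vartheta_j$ and weights $w_j$. The density $p_{q'}$ extends to an entire function on $\mathbb C^3$. Put
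\[
\Pi(\zeta)=\prod_{\pm}p_{q'}\Bigl(R\,\frac{\zeta+\zeta^{-1}}2,\ R\,\frac{\zeta-\zeta^{-1}}{2i},\ \pm Rc\Bigr),\qquad G(\vartheta)=\log\Pi(e^{i\vartheta}).
\]
The function $\Pi$ is holomorphic on $\mathbb C\setminus\{0\}$ and positive on the unit circle. It belongs to a compact family of such functions, indexed by $c$ and by the parameter range in Lemma~\ref{lem:prism}(b).

\emph{Flatness.} By compactness, $G$ has a bounded holomorphic extension to a fixed strip. So its Fourier coefficients satisfy $|\hat G(l)|\le Ce^{-\gamma|l|}$ for some $0<\gamma\le1$. Now $L_n(q')$ is the $n$-point Riemann sum for $L_\infty(q')=-\hat G(0)/2$, so the two differ by $O(e^{-\gamma n})$. Also $f(\cdot,q^*)$ is constant on the two circles. Hence $L_\infty(q')\le L_\infty(q^*)+\eta$ with $\eta=C'e^{-\gamma n}$.

Apply Lemma~\ref{lem:avg} to the group generated by rotations about $e_3$ and the reflection $x_3\mapsto-x_3$. Let
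\[
U(\vartheta)=\sum_{j=1}^m w_j\,G(\vartheta+\vartheta_j).
\]
Then $-U(\vartheta)/2$ is the average of the coreset's losses at a rotation of $q'$ and at its mirror image. So $|\hat U(l)|\le4\eta$ for $l\ne0$. We also have $|\hat U(l)|\le Ce^{-\gamma|l|}$, and the geometric mean of the two bounds gives $|U'|\le C_1\sqrt\eta$. Define
\[
D(\zeta)=\frac{\zeta\,\Pi'(\zeta)}{\Pi(\zeta)},\qquad V(\zeta)=\sum_{j=1}^m w_j\,D(\zeta e^{i\vartheta_j}).
\]
Since $U'(\vartheta)=iV(e^{i\vartheta})$, we obtain
\begin{equation}\label{eq:small}
|V(\zeta)|\le C_1\sqrt\eta\qquad\text{for }|\zeta|=1 .
\end{equation}

\emph{Zeros.} Each of the two factors of $\Pi$ is a zero-free function times
\[
1+\exp\Bigl(A+\tfrac B2\bigl(\zeta e^{-i\vartheta_0}+\zeta^{-1}e^{i\vartheta_0}\bigr)\Bigr),
\]
where $A$ is real and bounded, $\vartheta_0$ is real, and $B\ge\delta R^2$. Setting the exponent equal to $i\pi$ gives a quadratic equation for $\zeta$. Its roots are bounded, their product has modulus $1$, and neither lies on the unit circle. So $\Pi$ has a zero with $1<|\zeta|<\rho$, for a constant $\rho\ge4$.

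Suppose $r\ge\rho$ and $\Pi$ has no zero of modulus $r$. By the argument principle, the mean of $D$ on $|\zeta|=r$ is the number of zeros in $1<|\zeta|<r$. Since $V$ has the same mean,
\begin{equation}\label{eq:large}
\max_{|\zeta|=r}|V(\zeta)|\ge1 .
\end{equation}

\emph{Comparison.} There are constants $J,C_2$ such that
\[
D(\zeta)=\sum_{b\in\mathcal Z}\frac{\zeta}{\zeta-b}+E(\zeta),
\]
where $\mathcal Z$ is a multiset of at most $J$ zeros of $\Pi$ with $1<|b|<5\rho$, and $E$ is holomorphic with $|E|\le C_2$ on $1\le|\zeta|\le4\rho$. To see this, fix one member of the family and a radius in $(4\rho,5\rho)$ on which it has no zero. Let $\mathcal Z$ list the zeros between the unit circle and that radius. Nearby members have the same number of zeros there, and the maximum principle bounds their $E$ uniformly. Compactness then gives $J$ and $C_2$.

Let $P(\zeta)=\prod_{j=1}^m\prod_{b\in\mathcal Z}(\zeta-be^{-i\vartheta_j})$, which has degree at most $Jm$. On $1\le|\zeta|\le4\rho$ the function $PV$ is holomorphic, and both $|P|$ and $|PV|$ are at most $(9\rho)^{Jm}(C_2+4\rho J)\le e^{C_3m}$. For large $n$ we have $C_1\sqrt\eta\le1$. So \eqref{eq:small} and Hadamard's three-circle theorem give
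\[
|PV|\le e^{C_3m}(C_1\sqrt\eta)^{\alpha}\quad\text{on }1\le|\zeta|\le3\rho,\qquad\alpha=\frac{\log(4/3)}{\log(4\rho)} .
\]
By Chebyshev's theorem, a monic real polynomial of degree $l$ attains absolute value at least $(\rho/4)^l\ge1$ on any interval of length $\rho$. Apply this to $r\mapsto\prod_{b\in\mathcal Z}(r-|b|)^m$. We get $r\in[2\rho,3\rho]$ with $|P|\ge1$ on $|\zeta|=r$, and in particular $\Pi$ has no zero on this circle. Now \eqref{eq:large} gives $1\le e^{C_3m}(C_1\sqrt\eta)^\alpha$. Since $\eta=C'e^{-\gamma n}$, it follows that $m\ge c_0n$ for large $n$.
\end{proof}

\subsubsection{Whitening in the Spectral Method}

The spectral method whitens the data on the top $k$-dimensional eigenspace of a second moment matrix, and then decomposes a $k\times k\times k$ tensor. The coreset of \cite{RS} preserves this tensor with $\binom{k+2}{3}+1$ points, using the whitening matrix of the full data. By Theorem~\ref{thm:cara}, another $\binom{d+1}{2}$ points also preserve the second moment matrix $\sum_iw_ix_ix_i^T$. If the whitening is to be recomputed from the coreset, this extra cost is necessary to leading order when $k=o(d)$.

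\begin{theorem}\label{thm:white}
For $k\ge1$ and $d\ge k+2$, there is a dataset in $\R^d$ whose second moment matrix has a unique top $k$-dimensional eigenspace, such that every weighted subset with this top eigenspace has at least $\binom{d-k+1}{2}$ points.
\end{theorem}

\begin{proof}
Let $s=d-k$, and take $X\subset\Sp^{s-1}$ from Lemma~\ref{lem:design} with $p=2$. The second moment matrix of a probability measure on $X$ has trace $1$. So its top eigenvalue is at least $1/s$, with equality exactly when the measure annihilates $\mathcal H_2$. By compactness, there is $\tau>1/s$ such that the top eigenvalue exceeds $\tau$ for every probability measure on at most $h_2(s)$ points of $X$. By the first property in Lemma~\ref{lem:design}, some probability measure $\mu$ on $X$ with rational weights has second moment matrix $\Sigma\prec\tau I$.

Take the multiset of points $(\sqrt\tau\,e,u)$, where $e$ is uniform on $\{\pm1\}^k$ and $u$ independently follows $\mu$. Its second moment matrix is $\mathrm{diag}(\tau I_k,\Sigma)$, whose unique top eigenspace is $\R^k\times\{0\}$. Under any normalized reweighting, the upper block has trace $k\tau$, so its least eigenvalue is at most $\tau$. If $\R^k\times\{0\}$ is still a top eigenspace, all eigenvalues of the lower block are at most $\tau$. The reweighting therefore uses at least $h_2(s)+1=\binom{s+1}{2}$ points.
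\end{proof}

\section{Conclusion}

For ridge-regularized linear models with an analytic loss, a bounded number of weighted points determines the exact model on every dataset only when the loss is convex or has a $\mathrm{Kernelization}$. For nonconvex polynomial losses, accurate coresets are asymptotically optimal even for this weaker goal. For Gaussian mixtures, the estimator decides the matter: the method of moments has lossless coresets of size independent of $n$, while maximum likelihood can need $\Omega(n)$ points.

Our classification does not cover non-analytic losses or $\lambda=0$, and its nonconvex lower bounds need $d\ge4$. The bound in Theorem~\ref{thm:random} is not explicit. Its construction, like the one for convex losses, uses the optimum, so it compresses the data but does not speed up the first training run.

\begin{thebibliography}{99}
\bibitem{RS} S.~Ranjan and S.~Shit. Accurate coresets for latent variable models and regularized regression. arXiv:2412.20189, 2024.
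\bibitem{LFKF} M.~Lucic, M.~Faulkner, A.~Krause and D.~Feldman. Training Gaussian mixture models at scale via coresets. \emph{JMLR}, 18, 2018.
\bibitem{CCDS} R.~Chhaya, J.~Choudhari, A.~Dasgupta and S.~Shit. Streaming coresets for symmetric tensor factorization. \emph{ICML}, 2020.
\bibitem{AMOP} M.~Alishahi, A.~Munteanu, S.~Omlor and J.~M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{MSSW} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler and D.~P. Woodruff. On coresets for logistic regression. \emph{NeurIPS}, 2018.
\bibitem{MJF} A.~Maalouf, I.~Jubran and D.~Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019.
\bibitem{JMF} I.~Jubran, A.~Maalouf and D.~Feldman. Introduction to coresets: Accurate coresets. arXiv:1910.08707, 2019.
\bibitem{HMSY} S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Data selection for ERMs. \emph{COLT}, 2025.
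\bibitem{Zhang} G.~Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.
\bibitem{LZ} J.~Liu and X.~Zhu. The teaching dimension of linear learners. \emph{JMLR}, 17, 2016.
\bibitem{DGS} P.~Delsarte, J.-M. Goethals and J.~J. Seidel. Spherical codes and designs. \emph{Geometriae Dedicata}, 6:363--388, 1977.
\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{Car} C.~Carath\'eodory. \"Uber den Variabilit\"atsbereich der Koeffizienten von Potenzreihen, die gegebene Werte nicht annehmen. \emph{Mathematische Annalen}, 64:95--115, 1907.
\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 15:2773--2832, 2014.
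\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:prism}}

For large $R$, maximum likelihood is close to $2$-means clustering, so we study that problem first.

\emph{Step 1: $2$-means on two circles.} Take the uniform measure on the two circles with $R=1$. Call $\{ce_3,-ce_3\}$ the \emph{axial} pair of centers. Relative to one center at the origin, it lowers the mean squared distance by $c^2$.

In an optimal pair both clusters have positive mass, and the centers are their centroids, however ties are assigned. Suppose an optimal pair has no horizontal separation, or is close to the axial pair. Then each circle can be assigned entirely to one center, so the pair is axial. The non-axial optimal pairs, over all $c\in[\frac12,1]$, therefore form a compact set. Their horizontal distance is at least $4\delta$, for some $0<\delta\le\frac1{100}$.

If the two centroids differ in the unit direction $e$, the improvement over one center is at most the variance in that direction, which is $c^2\ip{e}{e_3}^2+(1-\ip{e}{e_3}^2)/2$. So for $c=1$ the axial pair is the only optimum. For $c=\frac12$ it is not optimal, since splitting by the sign of $x_1$ improves the cost by $4/\pi^2>\frac14$.

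\emph{Step 2: two types of MLE.} A mean of positive weight in an MLE lies in the convex hull of the data, since otherwise projecting it would increase the likelihood. If a component has weight zero, move its mean onto the other mean. We have
\[
f(x,q)-\tfrac32\log2\pi\ \ge\ \tfrac12\min_j|x-m_j|^2,
\]
and for $\beta=\frac12$ the two sides differ by at most $\log2$. So as $R,n\to\infty$, the means of any MLE, divided by $R$, approach the optimal pairs of Step 1. This is meant along every convergent sequence of values of $c$, and $n=\infty$ is allowed. Thus for all large $R$ and $n$, every MLE has $0<\beta<1$ and is of one of two types:
\begin{itemize}
\item \emph{Type 0}: after relabeling, $|m_1-Rce_3|\le\delta R$ and $|m_2+Rce_3|\le\delta R$;
\item \emph{Type 1}: the horizontal distance between the means is at least $3\delta R$.
\end{itemize}
These conditions are closed and disjoint. Every MLE has type 0 when $c=1$, and type 1 when $c=\frac12$.

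\emph{Step 3: at most one MLE has type 0.} For means of type 0 and $x$ on the upper circle,
\[
|x-m_2|^2-|x-m_1|^2\ge R^2\bigl((\sqrt2-\delta)^2-(1+\delta)^2\bigr)\ge R^2/2,
\]
and symmetrically on the lower circle. So the ratio of the farther Gaussian density to the nearer one is at most $\varepsilon=e^{-R^2/4}$. With $K=\frac32\log2\pi+R^2/2$, this gives
\[
L_n(q)\ge K-\tfrac12\log\bigl((\beta+\varepsilon)(1-\beta+\varepsilon)\bigr).
\]
The query $(\frac12,Rce_3,-Rce_3)$ has loss at most $K+\log2$. Hence, for large $R$, an MLE of type 0 has $\beta\in[\frac14,\frac34]$. On the convex set of type 0 queries with such $\beta$,
\[
L_n(q)=K-\tfrac12\log\bigl(\beta(1-\beta)\bigr)+\tfrac14|m_1-Rce_3|^2+\tfrac14|m_2+Rce_3|^2+E(q).
\]
Here $E$ averages $\log(1+\text{weighted density ratio})$ over the data, so its Hessian is $O(R^2\varepsilon)$. Thus $L_n$ is strictly convex on this set for large $R$, and at most one MLE has type 0.

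Such an MLE is fixed by rotation through $2\pi/n$. It is also fixed by the reflection $x_3\mapsto-x_3$ combined with a swap of the components. So it has $\beta=\frac12$ and $m_1=-m_2\in\R e_3$.

\emph{Step 4: the tie.} Fix large $R$ and $n_0$. Consider the triples $(n,c,q)$ with $n_0\le n\le\infty$ in which $q$ is an MLE of type 1. By (F1) they form a compact set, so their mixing weights lie in some interval $[\beta_0,1-\beta_0]$ with $\beta_0>0$.

For finite $n\ge n_0$, let $c_n<1$ be the largest $c$ that has an MLE of type 1, and let $q'$ be such an MLE. For every $c\in(c_n,1]$, all MLEs have type 0, so (a) holds by Step 3. By continuity, (b) holds once $c$ is close enough to $c_n$. \qed

\end{document}
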